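# Identifying an Ergodic Process from the Compressibility of Its Filtered Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically mean stationary (AMS) and ergodic process has an almost sure $\ell_p$-approximation error function, and so does its output under every finite impulse response filter. Each of these functions depends on a single one-dimensional marginal, and it ignores the sign and the scale of that marginal. We determine what the whole family reveals about the input. Under a finite $p$-th moment there are two possibilities. If the stationary mean is symmetric $\alpha$-stable, the family reveals this fact and the value of $\alpha$, and nothing else. In every other case it determines the entire stationary mean up to one multiplicative constant. This is a Cramér–Wold theorem for ergodic processes in which every projection carries its own unknown scale factor. We also find, with no moment assumption, all stationary ergodic processes whose nonzero filter outputs share one amplitude distribution up to scale. They are the symmetric stable processes, the sinusoids of irrational frequency, and the constant and alternating sequences. No mixing is assumed. The main tool is a construction of sparse random filters that extract asymptotically independent noise from the process itself.

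## 1. Introduction

Amini et al. [1] and Gribonval et al. [2] measured the compressibility of an i.i.d. sequence by the relative $\ell_p$-error that remains when only a fraction $r$ of its entries, the largest ones, is kept. Silva and Derpich [3] treated stationary ergodic sequences. Silva [4] proved that for every AMS and ergodic process this error converges almost surely, to a function of $r$ determined by the one-dimensional marginal of the stationary mean.

A single such curve says nothing about dependence in time, but a linear filter brings the dependence into the marginal. The experiments in [4, Sec. 7.3] show two different behaviours. Moving averages visibly displace the curve of i.i.d. Student noise, while the curve of Gaussian noise stays where it was. This suggests two questions. Which processes have a curve that no filter can move? When the curve does move, how much of the process can be recovered from its motion?

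The Cramér–Wold theorem does not answer the second question. The error is relative, so each curve gives the amplitude distribution of an output only up to a scale factor, and this factor may vary with the filter. For random vectors the loss is real: all centred elliptical laws with a given radial profile have the same projections up to scale.

The closest earlier work concerns the first question. Random vectors whose linear forms all have one law up to scale were studied by Eaton [5] and are often called *pseudo-isotropic*; see Misiewicz [6]. Their possible marginals were described for particular scale functions by Schoenberg [7], by Bretagnolle, Dacunha-Castelle and Krivine [8], and by Cambanis, Keener and Simons [9]. Koldobsky [10] proved that the scale function is always the norm of a space that embeds in $L_0$. For processes of finite variance and infinite-dimensional span, Vershik [11] showed that spherical invariance and ergodicity force a Gaussian law. For independent coordinates the question goes back to Pólya and Lévy; see [12]. The special role of the Gaussian law for scale-invariant criteria is also familiar in blind deconvolution [13]. The problem complementary to our second question, in which the $L_p$-norms of the projections are known and their shapes are not, was treated by Hardin [14] and by Molchanov, Schmutz and Stucki [15]. We know of no earlier treatment of the second question, nor of a classification of ergodic pseudo-isotropic processes of infinite variance.

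### 1.1 Contributions of this Work

We call the family of error functions of all filter outputs the *$\ell_p$-profile* of the process. Theorem 1 shows that two AMS and ergodic processes with finite $p$-th moments have the same profile exactly when their stationary means are proportional in law, or are both symmetric stable with the same index. Corollary 1 removes the moment assumption by including the $\ell_p$-compressible processes in the classification.

Theorem 2 answers the first question. It extends Vershik's theorem from finite variance to arbitrary tails, and it assumes nothing about the scale function. Theorem 3 gives the form of Theorem 1 that applies to single realizations of non-ergodic AMS processes.

### 1.2 Organization of the Paper

Section 2 fixes the notation. Sections 3, 4 and 5 state and interpret the three theorems, and Section 6 discusses them. Section 7 gives examples on the role of the hypotheses. The theorems are proved in Sections 8, 9 and 10. The Appendices contain the proofs of the elementary supporting lemmas.

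## 2. Preliminaries

For $x^n\in\mathbb R^n\setminus\{0\}$ and $p>0$, let $\tilde\sigma_p(k,x^n)$ be the $\ell_p$-norm of the $n-k$ entries of smallest modulus, divided by $\|x^n\|_{\ell_p}$. For a real random variable $Y$, let $q_Y$ be the nondecreasing quantile function of $|Y|$. If $0<\mathbb E|Y|^p<\infty$, put

$$
f_p(Y,r)=\left(\frac{\int_0^{1-r}q_Y(v)^p\,dv}{\int_0^{1}q_Y(v)^p\,dv}\right)^{1/p},\qquad r\in(0,1]. \tag{1}
$$

Otherwise put $f_p(Y,\cdot)\equiv0$. A random variable or process is called *nonzero* if it is not almost surely zero.

### 2.1 AMS Processes and Their Profiles

Let $\mathbf X=(X_n)_{n\ge1}$ have distribution $\mu$, and let $T$ be the shift. The process is *AMS* if $\frac1n\sum_{i<n}\mu(T^{-i}A)$ converges for every Borel set $A$. The limit $\bar\mu$ is its *stationary mean*. The process is *ergodic* if invariant events have probability $0$ or $1$, and then $\bar\mu$ is stationary and ergodic [16]. We write $\bar{\mathbf X}$ for a process with law $\bar\mu$, extended to $n\in\mathbb Z$ when convenient.

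A *filter* is a polynomial $a(z)=\sum_j a_jz^j\in\mathbb R[z]$. We write

$$
(a*\mathbf x)_n=\sum_j a_jx_{n+j},\qquad \langle a,\mathbf x\rangle=(a*\mathbf x)_1 .
$$

Composition of filters is multiplication of polynomials. The filter $a$ is *null* for $\mathbf X$ if $\langle a,\bar{\mathbf X}\rangle=0$ almost surely.

**Definition 1.** The *$\ell_p$-profile* of an AMS and ergodic process $\mathbf X$ is

$$
F_p^{\mathbf X}(a,r)=f_p(\langle a,\bar{\mathbf X}\rangle,r),\qquad a\in\mathbb R[z],\ r\in(0,1].
$$

The output $a*\mathbf X$ is AMS and ergodic, and its stationary mean is the law of $a*\bar{\mathbf X}$. Written with quantiles, [4, Th. 1] therefore says that if $a$ is not null and $k_n/n\to r$, then

$$
\lim_{n\to\infty}\tilde\sigma_p\big(k_n,(a*\mathbf X)^n\big)=F_p^{\mathbf X}(a,r)\qquad\mu\text{-almost surely}. \tag{2}
$$

For a null filter the output is eventually zero, and our convention assigns it the error $0$.

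**Definition 2.** For $0<\alpha\le2$, a process $\bar{\mathbf X}$ is *symmetric $\alpha$-stable* (S$\alpha$S) if for every filter $a$ there is $\gamma(a)\ge0$ with $\mathbb E e^{it\langle a,\bar{\mathbf X}\rangle}=e^{-\gamma(a)|t|^\alpha}$ for all $t\in\mathbb R$.

This agrees with the usual definition [17, Ch. 2]. The case $\alpha=2$ is that of centred Gaussian processes.

### 2.2 Types

**Definition 3.** Two random variables have the same *type*, written $Y\sim Y'$, if $|Y|\overset d=c|Y'|$ for some $c\in(0,\infty)$.

Equivalently, $\mathbb E\cos(tY)=\mathbb E\cos(ctY')$ for all $t$. Signs play no role in this definition. The following three facts are standard, and their short proofs are in Appendix A. The first says that a Lorenz curve determines a law up to scale, and the second is a form of the convergence of types theorem.

**Lemma 1.** If $Y$ and $Y'$ have finite $p$-th moments, then $f_p(Y,\cdot)=f_p(Y',\cdot)$ if and only if $Y\sim Y'$.

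**Lemma 2.** For nonzero $Y\sim Y'$ the constant $c=c(Y,Y')$ is unique. If $Y_k\sim Y_k'$, and these variables converge in law to nonzero variables $Y$ and $Y'$, then $Y\sim Y'$ and $c(Y_k,Y'_k)\to c(Y,Y')$.

**Lemma 3.** A stationary ergodic process that has a null filter $a\ne0$ is bounded.

## 3. The $\ell_p$-Profile of AMS and Ergodic Processes

### 3.1 Main Result

**Theorem 1.** Let $p>0$. Let $\mathbf X$ and $\mathbf X'$ be AMS and ergodic, with $\mathbb E|\bar X_1|^p$ and $\mathbb E|\bar X'_1|^p$ positive and finite. The following are equivalent.

i) $F_p^{\mathbf X}=F_p^{\mathbf X'}$.

ii) $\langle a,\bar{\mathbf X}\rangle\sim\langle a,\bar{\mathbf X}'\rangle$ for every filter $a$.

iii) Either $\bar{\mathbf X}\overset d=c\,\bar{\mathbf X}'$ as processes for some real $c\neq0$, or $\bar{\mathbf X}$ and $\bar{\mathbf X}'$ are both S$\alpha$S with the same $\alpha$.

The proof is given in Section 8.

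### 3.2 Analysis and Interpretations of Theorem 1

1. Condition ii) allows a separate scale factor for every filter. Outside the symmetric stable class, ergodicity forces all these factors to be equal.

2. No more can be recovered, since the profile depends only on the stationary mean and is unchanged by a constant gain.

3. There is no intermediate case. For example, the profile of an ergodic centred Gaussian process contains no information on its spectrum. The $\ell_2$-profile of any other ergodic process of finite variance determines its normalized spectrum, together with all its finite-dimensional laws up to a common factor.

4. Symmetry is essential in the exceptional class. Skewed stable processes, and Gaussian processes with nonzero mean, are identified by their profiles.

### 3.3 $\ell_p$-compressible AMS and Ergodic Processes

By [4, Th. 2], $\mathbf X$ is $\ell_p$-compressible when $\mathbb E|\bar X_1|^p=\infty$. Some of its outputs may still have a finite $p$-th moment. The set

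$$
I_p(\mathbf X)=\{a\in\mathbb R[z]:\mathbb E|\langle a,\bar{\mathbf X}\rangle|^p<\infty\}
$$

is a linear space closed under multiplication by $z$, and so it is an ideal. Let $d_{\mathbf X}$ be its generator, taken monic or zero.

**Corollary 1.** Let $\mathbf X$ and $\mathbf X'$ be AMS and ergodic, with $\bar{\mathbf X}$ and $\bar{\mathbf X}'$ nonzero. They have the same $\ell_p$-profile if and only if $d_{\mathbf X}=d_{\mathbf X'}=:d$ and either $d=0$, or $d*\bar{\mathbf X}$ and $d*\bar{\mathbf X}'$ satisfy iii) of Theorem 1.

*Proof.* If $d_{\mathbf X}=1$, then $F_p^{\mathbf X}(1,\cdot)\not\equiv0$. Otherwise $\bar{\mathbf X}$ is unbounded, and by Lemma 3 we have $F_p^{\mathbf X}(a,\cdot)\not\equiv0$ exactly for $a\in I_p(\mathbf X)\setminus\{0\}$. In both cases $d_{\mathbf X}$ is the monic polynomial of least degree whose curve is not identically zero, or is $0$ if there is none. So the profile determines $d=d_{\mathbf X}$. It vanishes outside $I_p(\mathbf X)$, and $F_p^{\mathbf X}(bd,\cdot)=F_p^{d*\mathbf X}(b,\cdot)$. If $d\neq0$, Theorem 1 applies to $d*\mathbf X$ and $d*\mathbf X'$. ∎

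Generators other than $0$ and $1$ do occur. Let $X_n$ be the distance from $n$ to a stationary renewal set in $\mathbb Z$ whose gaps have finite mean and infinite moment of order $p+1$. Then $\mathbb EX_n^p=\infty$ and $|X_{n+1}-X_n|\le1$, so $d_{\mathbf X}=z-1$.

## 4. Processes with Filter-Invariant Compressibility

### 4.1 Main Result

**Theorem 2.** Let $\bar{\mathbf X}$ be a nonzero stationary ergodic process, with no assumption on its moments. All the nonzero variables $\langle a,\bar{\mathbf X}\rangle$ have the same type if and only if $\bar{\mathbf X}$ is one of the following.

i) An S$\alpha$S process, for some $\alpha\in(0,2]$.

ii) A sinusoid $\bar X_n=R\cos(n\xi+U)$, where $R>0$ is constant, $\xi/\pi$ is irrational and $U$ is uniform on $[0,2\pi)$.

iii) A constant sequence, or $\bar X_n=R\varepsilon(-1)^n$ with $R>0$ constant and $\varepsilon$ a fair sign.

The proof is given in Section 9.

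### 4.2 Analysis and Interpretations of Theorem 2

1. Let $\mathbf X$ be AMS and ergodic with $0<\mathbb E|\bar X_1|^p<\infty$. By Lemma 1, its error function is unchanged by all non-null filters exactly when $\bar{\mathbf X}$ is in this list. In case i) the moment condition means that $\alpha=2$ or $p<\alpha<2$.

2. For $p\ge2$ there are therefore only three filter-invariant curves that are not identically zero. For $p=2$ they are the Gaussian curve observed in [4] and
$$
\sqrt{1-r-\frac{\sin\pi r}{\pi}},\qquad\sqrt{1-r}.
$$

3. Every ergodic stationary pseudo-isotropic process whose coordinates span a space of dimension at least three is symmetric stable.

4. The processes in ii) and iii) are not exceptions to Theorem 1, because their null filters reveal their frequency.

## 5. The $\ell_p$-Profile of AMS Processes

Without ergodicity the limiting error depends on the realization $\mathbf x$, through its ergodic component $\nu_{\mathbf x}$ [4, Th. 3]. The next result combines that description with Theorem 1. Write $F_p^{\nu}$ for the profile of a stationary ergodic law $\nu$.

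**Theorem 3.** Let $\mathbf X$ be AMS with $\mathbb E|\bar X_1|^p<\infty$. For $\mu$-almost every $\mathbf x$, the following hold for all filters $a$ simultaneously.

i) The average $\frac1n\|(a*\mathbf x)^n\|_{\ell_p}^p$ has a finite limit, which is zero exactly when $a$ is null for $\nu_{\mathbf x}$.

ii) If this limit is positive and $k_n/n\to r\in(0,1]$, then $\tilde\sigma_p(k_n,(a*\mathbf x)^n)\to F_p^{\nu_{\mathbf x}}(a,r)$.

Take two such realizations, possibly of different processes, with nonzero components. They have the same null filters and the same limits in ii) if and only if their components are proportional in law, or are both S$\alpha$S with the same $\alpha$.

The proof is given in Section 10.

## 6. Summary and Discussion of the Results

One error function depends on a marginal alone. The error functions of all filter outputs determine the stationary mean of a non-compressible process up to a gain, with the symmetric stable processes as the only exception.

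Theorems 1 and 2 have a common cause. A long, sparse filter with random signs turns the process into symmetric, infinitely divisible noise that is almost independent of any given output. If two processes have the same profile, this noise can be added to both without disturbing the equality of types. If signal and noise are rescaled by different factors in passing from one process to the other, equality of types forces both to be stable. The noise is available for every ergodic process of infinite variance, even one with discrete spectrum. In finite variance, spectral atoms obstruct the construction, and they are handled by a fourth-moment identity.

We do not know whether ii) implies iii) in Theorem 1 for processes with no finite moment of any positive order. This does not affect the classification of profiles, which Corollary 1 completes.

## 7. Examples

**Example 1 (filters of bounded length do not suffice).** Fix $L\ge2$, $q>\max(p,2)$ and a positive definite $L\times L$ Toeplitz matrix $\Sigma$. Consider the Student density on $\mathbb R^L$ proportional to $(1+y^{\top}\Sigma^{-1}y/q)^{-(q+L)/2}$. Its first $L-1$ and last $L-1$ coordinates have the same law. It is therefore the law of $L$ consecutive terms of a stationary Markov chain of order $L-1$, which is ergodic because its transition density is positive. Every nonzero filter of degree less than $L$ has an output of Student type with $q$ degrees of freedom, whatever $\Sigma$ is. These processes are neither stable nor bounded, and non-proportional matrices give non-proportional processes. So Theorems 1 and 2 both fail under any bound on the filter length.

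**Example 2 (nonnegative filters do not suffice when $p<1$).** Let $X_n=\cot(U+n\xi)$, with $U$ uniform on $[0,\pi)$ and $\xi/\pi$ irrational. If all $a_j\ge0$, then $\langle a,\mathbf X\rangle$ is Cauchy with scale $\sum_ja_j$, by a result of Pitman and Williams [18]. Indeed, for $t>0$ the function $w\mapsto\exp(-it\sum_ja_j\cot(w+j\xi))$ is bounded, holomorphic and $\pi$-periodic in the upper half-plane. Its boundary mean is thus its limit at $i\infty$, which is $e^{-t\sum_ja_j}$. No moving average with nonnegative weights distinguishes the curve of $\mathbf X$ from that of i.i.d. Cauchy noise. Yet $\mathbf X$ is not symmetric stable, since $|X_1-X_2|\ge|\sin\xi|>0$.

**Example 3 (the role of ergodicity).** Let $\mathbf G$ and $\mathbf G'$ be nonzero ergodic centred Gaussian processes with non-proportional covariances. Let $\Theta$ be independent of them and uniform on $\{1,2\}$. Then $\Theta\mathbf G$ and $\Theta\mathbf G'$ are stationary and satisfy ii) of Theorem 1, but not iii).

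## 8. Proof of Theorem 1

Lemma 1 gives the equivalence of i) and ii). By Lemma 3, a nonzero ergodic S$\alpha$S process has no null filter other than $0$, and so iii) implies ii). The rest of this section proves that ii) implies iii).

### 8.1 Preliminaries

The first lemma recovers the signs that the types forget. It is proved in Appendix B.

**Lemma 4.** Let $\bar{\mathbf X}$ and $\bar{\mathbf X}'$ be stationary and ergodic.

a) If $|\langle a,\bar{\mathbf X}\rangle|\overset d=|\langle a,\bar{\mathbf X}'\rangle|$ for all $a$, then $\bar{\mathbf X}\overset d=\bar{\mathbf X}'$ or $\bar{\mathbf X}\overset d=-\bar{\mathbf X}'$.

b) If $\mathbb E\cos(t\langle a,\bar{\mathbf X}\rangle)=e^{-\gamma(a)|t|^\alpha}$ for all $a$ and $t$, then $\bar{\mathbf X}$ is S$\alpha$S.

Let $(\Omega,P,T)$ be an invertible ergodic probability-preserving system, and let $Z$ be a nonzero real random variable on it. For a filter $g$ write $g(T)Z=\sum_jg_j\,Z\circ T^j$. Put

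$$
\psi(t)=1-\mathbb E\cos(tZ)=\tfrac12\|e^{itZ}-1\|_2^2 .
$$

The function $\sqrt\psi$ is even and subadditive, and Fatou's lemma gives

$$
\liminf_{t\to0}\psi(t)/t^2\ge\tfrac12\mathbb EZ^2\in(0,\infty]. \tag{3}
$$

Call a sequence of positive numbers $\tau_k\to0$ *admissible* if $\psi(\tau_k)>0$ and the functions

$$
\Psi_k(t)=\psi(\tau_kt)/\psi(\tau_k)
$$

satisfy $\Psi_k\le1$ on $[-1,1]$. Then $\Psi_k(1)=1$, and subadditivity gives $\Psi_k(t)\le(1+|t|)^2$. For $u>0$, the function $e^{-u\Psi_k}$ is the characteristic function of a symmetric compound Poisson law.

**Lemma 5.** An admissible sequence exists. If $\mathbb E|Z|^p<\infty$ for some $p>0$, it can be chosen so that $\Psi_k$ converges locally uniformly to a function $\Psi$.

The proof is in Appendix C. Such a limit $\Psi$ is continuous and even, $\Psi(0)=0$, $\Psi(1)=1$, $\sqrt\Psi$ is subadditive, and every $e^{-u\Psi}$ is a characteristic function.

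Let $\mathcal L=L^2(\mathbb R,e^{-t^2}dt)$. If characteristic functions converge in $\mathcal L$ to a characteristic function, then the laws converge weakly, and so the convergence is also pointwise. To see this, test the laws against functions with smooth compactly supported Fourier transform, which are dense in $C_0(\mathbb R)$.

### 8.2 Filters That Add Independent Noise

When $\mathbb EZ^2<\infty$, the *spectral measure* of $Z$ is the finite measure on the unit circle whose $n$-th moment is $\mathbb E[Z\cdot Z\circ T^n]$. We do not centre $Z$, so a nonzero mean gives an atom at $1$.

**Definition 4.** A nonzero variable $Z$ is *diffuse* if $\mathbb EZ^2=\infty$, or if $\mathbb EZ^2<\infty$ and its spectral measure has no atoms.

For $\lambda>0$ and $L\ge1$ define the random filter

$$
g_{\lambda,L}(z)=\sum_{j=1}^{N}\varepsilon_jz^{n_j}.
$$

Here $N$ is Poisson with mean $\lambda$, the $\varepsilon_j$ are fair signs, the $n_j$ are uniform on $\{0,\dots,L-1\}$, and all are independent. We write $\mathbf E$ for expectation over the filter, and keep $\mathbb E$ for expectation over $\Omega$.

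The idea of adding an asymptotically independent element of the linear span to a fixed one comes from Aldous [19] and from Krivine and Maurey [20]. The variance computation with two independent copies is the one used for random projections by Diaconis and Freedman [21]. The point of the next lemma is that infinite variance can take the place of any mixing condition.

**Lemma 6.** Let $Z$ be diffuse. There is a function $\eta\ge0$, with $\eta(\tau)=o(\psi(\tau))$ as $\tau\to0$, such that

$$
\limsup_{L\to\infty}\ \mathbf E\left|\mathbb E\big[We^{i\tau g_{\lambda,L}(T)Z}\big]-\mathbb E[W]\,e^{-\lambda\psi(\tau)}\right|^2\le\lambda\,\eta(\tau) \tag{4}
$$

for all $\tau\in\mathbb R$, all $\lambda>0$ and all complex random variables $W$ on $\Omega$ with $|W|\le1$.

*Proof.* Put $B=g_{\lambda,L}(T)Z$ and $\Phi=\mathbb E[We^{i\tau B}]$. Let $A_L$ denote the average over the first $L$ iterates of $T$ on $\Omega$, or of $T\times T$ on $\Omega^2$. For fixed $\omega$,

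$$
\mathbf Ee^{i\tau B(\omega)}=\exp\big(-\lambda A_L[1-\cos\tau Z](\omega)\big). \tag{5}
$$

The ergodic theorem and bounded convergence give $\mathbf E\Phi\to\mathbb E[W]e^{-\lambda\psi(\tau)}$.

To bound the variance, write $Z=Z(\omega)$ and $\tilde Z=Z(\tilde\omega)$ on $\Omega^2$. Then

$$
\mathbf Ee^{i\tau(B(\omega)-B(\tilde\omega))}=\exp\big(-\lambda A_L[1-\cos\tau(Z-\tilde Z)](\omega,\tilde\omega)\big). \tag{6}
$$

We use the identity

$$
1-\cos(x-y)=(1-\cos x)+(1-\cos y)-\operatorname{Re}\big[(e^{ix}-1)(e^{-iy}-1)\big]
$$

and the bound $|e^{-x}-e^{-y}|\le|x-y|$ for $x,y\ge0$. With $h_\tau=e^{i\tau Z}-1$, they show that (6) differs from the product of (5) at $\omega$ and at $\tilde\omega$ by at most $\lambda|A_L[h_\tau\otimes\bar h_\tau]|$. Integrating against $W(\omega)\overline{W(\tilde\omega)}$ gives

$$
\mathbf E|\Phi-\mathbf E\Phi|^2\le\lambda\,\|A_L[h_\tau\otimes\bar h_\tau]\|_{L^1(P\otimes P)} .
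$$

So (4) holds with $\eta(\tau)=\limsup_L\|A_L[h_\tau\otimes\bar h_\tau]\|_1$. It remains to estimate $\eta$.

Suppose first that $\mathbb EZ^2=\infty$. The triangle inequality gives $\eta(\tau)\le(\mathbb E|h_\tau|)^2$. For each $K>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E|h_\tau|\le K|\tau|+\sqrt{2\psi(\tau)\,P(|Z|>K)} .
$$

By (3), $|\tau|=o(\sqrt{\psi(\tau)})$. Hence $\limsup_{\tau\to0}\eta(\tau)/\psi(\tau)\le2P(|Z|>K)$, and $K$ is arbitrary.

Suppose next that $\mathbb EZ^2<\infty$. The spectral measure has no atoms, so Wiener's lemma gives

$$
\|A_L[Z\otimes Z]\|_2^2\le\frac1L\sum_{|n|<L}\big(\mathbb E[Z\cdot Z\circ T^n]\big)^2\longrightarrow0 .
$$

By dominated convergence, $\tau^{-2}h_\tau\otimes\bar h_\tau\to Z\otimes Z$ in $L^1$. Since $A_L$ is a contraction, $\eta(\tau)=o(\tau^2)$. This is $o(\psi(\tau))$ by (3). ∎

We now select deterministic filters that work for two systems at once.

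**Lemma 7.** Let $V,Z$ be random variables on an ergodic system $(\Omega,P,T)$, and let $V',Z'$ be random variables on an ergodic system $(\Omega',P',T')$. Suppose that $Z$ and $Z'$ are diffuse and that $|Z|\overset d=c_Z|Z'|$. Fix an admissible sequence for $Z$, and fix $u,s>0$. Then there are filters $g_k$ such that both

$$
\begin{aligned}
&\mathbb Ee^{it(V+g_k(T)Z)}-\mathbb E[e^{itV}]\,e^{-u\Psi_k(st)},\\
&\mathbb Ee^{it(V'+g_k(T')Z')}-\mathbb E[e^{itV'}]\,e^{-u\Psi_k(st/c_Z)}
\end{aligned} \tag{7}
$$

tend to zero in $\mathcal L$ as functions of $t$.

*Proof.* Let $\lambda_k=u/\psi(\tau_k)$. Let $\Delta_{k,L}$ be the sum of the squared $\mathcal L$-norms of the two functions in (7), with $g_k$ replaced by the random filter $s\tau_k\,g_{\lambda_k,L}$.

For fixed $t\neq0$, apply (4) with $W=e^{itV}$ and $\tau=s\tau_kt$. The resulting bound is

$$
\lambda_k\eta(s\tau_kt)=u\,\Psi_k(st)\cdot o(1)\qquad(k\to\infty),
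$$

which tends to zero because $\Psi_k(st)\le(1+s|t|)^2$. The same argument applies to the second system, where $1-\mathbb E\cos(\tau Z')=\psi(\tau/c_Z)$.

The functions in (7) are bounded by $2$. Fatou's lemma for upper limits and dominated convergence therefore give $\lim_k\limsup_L\mathbf E\Delta_{k,L}=0$. Choose $L_k$ with $\mathbf E\Delta_{k,L_k}\to0$, and then choose a realization of the filter for which $\Delta_{k,L_k}$ does not exceed its mean. ∎

### 8.3 Two Different Scale Factors Force Stability

**Proposition 1.** In the setting of Lemma 7, suppose that $\Psi_k\to\Psi$ locally uniformly, that $V$ is nonzero, and that

$$
V+g(T)Z\ \sim\ V'+g(T')Z'\qquad\text{for every filter }g. \tag{8}
$$

Put $c_V=c(V,V')$. If $c_V\ne c_Z$, then there are $\alpha\in(0,2]$ and $\gamma>0$ such that

$$
\Psi(t)=|t|^\alpha,\qquad\mathbb E\cos(tV)=e^{-\gamma|t|^\alpha}.
$$

*Proof.* We use the following remark several times. If $H$ is continuous and $H(\theta t)=H(t)$ for all $t$, where $\theta>0$ and $\theta\neq1$, then $H\equiv H(0)$. If the identity holds only near $0$, then $H$ is constant near $0$.

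*Step 1: a functional equation.* Let $\phi(t)=\mathbb E\cos(tV)$, and fix $u,s>0$. With the filters of Lemma 7, the two sides of (8) converge in law. The real parts of the limiting characteristic functions are $\phi(t)e^{-u\Psi(st)}$ and $\phi(t/c_V)e^{-u\Psi(st/c_Z)}$. Neither is identically $1$, so both limits are nonzero. By Lemma 2 there is a unique $c=c(u,s)>0$ such that

$$
\phi(t)\,e^{-u\Psi(st)}=\phi(\theta t)\,e^{-u\Psi(\kappa st)}\quad\text{for all }t,\qquad\theta=\frac c{c_V},\quad\kappa=\frac c{c_Z}. \tag{9}
$$

The same holds for $u=0$, with $c(0,s)=c_V$. The two limit laws depend continuously on $(u,s)$. So $c$ is continuous on $[0,\infty)\times(0,\infty)$, again by Lemma 2.

*Step 2: if $u>0$, then $\theta\ne1$ and $\kappa\ne1$.* They cannot both equal $1$, since $c_V\ne c_Z$. If $\kappa=1$, then $\phi(t)=\phi(\theta t)$, so $\phi\equiv1$ and $V=0$. If $\theta=1$, then $\Psi(st)=\Psi(\kappa st)$ near $0$, so $\Psi$ vanishes near $0$. Subadditivity of $\sqrt\Psi$ then contradicts $\Psi(1)=1$.

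By (9), the zero set of $\phi$ is invariant under multiplication by $\theta^{\pm1}$. It cannot accumulate at $0$, so it is empty. With $G=-\log\phi$, equation (9) becomes

$$
G(t)-G(\theta t)=u\big[\Psi(\kappa st)-\Psi(st)\big]. \tag{10}
$$

*Step 3: $\Psi$ is a power.* By Step 2 and connectedness, $c(u,s)-c_V$ has constant sign on $(0,\infty)^2$. Fix $s>0$. The images of $(0,\infty)$ under $c(\cdot,s)$ and $c(\cdot,1)$ are intervals on the same side of $c_V$, and each has $c_V$ as an endpoint. Hence $c(u,s)=c(u',1)$ for some $u,u'>0$.

The two corresponding instances of (10) have the same $\theta$ and $\kappa$. Subtracting them shows that $H(t)=u\Psi(st)-u'\Psi(t)$ satisfies $H(\kappa t)=H(t)$, so $H\equiv0$. Taking $t=1$ gives $\Psi(s)=u'/u>0$, and therefore

$$
\Psi(st)=\Psi(s)\Psi(t)\qquad\text{for all }s,t>0 .
$$

By continuity, $\Psi(t)=|t|^\alpha$. Here $\alpha>0$ because $\Psi(0)=0$, and $\alpha\le2$ because $\sqrt\Psi$ is subadditive.

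*Step 4: $G$ is the same power.* For $u=s=1$, equation (10) reads $G(t)-G(\theta t)=(\kappa^\alpha-1)|t|^\alpha$. Put $\gamma=(\kappa^\alpha-1)/(1-\theta^\alpha)$. The function $G(t)-\gamma|t|^\alpha$ is invariant under $t\mapsto\theta t$, so it vanishes. Finally $\gamma>0$, because $G\ge0$ and $V$ is nonzero. ∎

### 8.4 Main Argument — Case of Infinite Variance or No Spectral Atoms

Assume ii), and realize the two processes on their two-sided shift systems. They have the same null filters. For non-null $a$ put

$$
c(a)=c\big(\langle a,\bar{\mathbf X}\rangle,\langle a,\bar{\mathbf X}'\rangle\big).
$$

If $c(\cdot)$ is constant, then Lemma 4 a) gives the first alternative in iii).

Since $\bar X_1\sim\bar X_1'$, their second moments are both finite or both infinite. When they are finite, let $m$ and $m'$ be the spectral measures of $\bar X_1$ and $\bar X_1'$. In this subsection we suppose that the second moments are infinite, or that $m+m'$ has no atoms. In the first case let $D$ be the set of filters whose outputs have infinite second moment. In the second case let $D$ be the set of all non-null filters. For $b\in D$, both outputs are diffuse.

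Suppose that $c(\cdot)$ is not constant. Then it is not constant on $D$. This needs proof only in the first case. There, if $a\notin D$ is non-null, then $a+\delta\in D$ for every constant $\delta\ne0$, and $c(a+\delta)\to c(a)$ as $\delta\to0$ by Lemma 2.

Choose $b_1,b_2\in D$ with $c(b_1)\ne c(b_2)$. By Lemma 5, fix a limit function $\Psi^{(i)}$ for $Z_i=\langle b_i,\bar{\mathbf X}\rangle$. Let $a$ be non-null, and choose $i$ with $c(a)\ne c(b_i)$. Condition (8) holds for $V=\langle a,\bar{\mathbf X}\rangle$, $Z=Z_i$ and their primed counterparts, by ii) applied to the filter $a+gb_i$. Proposition 1 gives

$$
\Psi^{(i)}(t)=|t|^{\alpha_i},\qquad\mathbb E\cos\big(t\langle a,\bar{\mathbf X}\rangle\big)=e^{-\gamma(a)|t|^{\alpha_i}}. \tag{11}
$$

The choices $a=b_2$ and $a=b_1$ show that both $\alpha_1$ and $\alpha_2$ are defined. The second choice also gives $\mathbb E\cos(tZ_1)=e^{-\gamma(b_1)|t|^{\alpha_2}}$. From the definition of $\Psi^{(1)}$ we obtain $\Psi^{(1)}(t)=|t|^{\alpha_2}$, so $\alpha_1=\alpha_2=:\alpha$.

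By (11) and Lemma 4 b), $\bar{\mathbf X}$ is S$\alpha$S. By ii) and the same lemma, so is $\bar{\mathbf X}'$. This proves iii) in the present case.

### 8.5 Main Argument — Case of Finite Variance with a Spectral Atom

We first recall the spectral representation. The map $a\mapsto\langle a,\bar{\mathbf X}\rangle$, defined on Laurent polynomials, extends to an isometry $h\mapsto Y_h$ from $L^2(m)$ into $L^2(P)$. It satisfies $Y_{zh}=Y_h\circ T$. If $h$ is *Hermitian*, meaning $h(\bar z)=\overline{h(z)}$, then $Y_h$ is real and has spectral measure $|h|^2m$.

For an atom $\zeta$ of $m$, let $\mathcal W_\zeta$ be the space of the variables $Y_h$ with $h$ Hermitian and supported on $\{\zeta,\bar\zeta\}$. It is spanned by the real and imaginary parts of the eigenfunction $Y_{\mathbf 1_{\{\zeta\}}}$. This eigenfunction has constant modulus by ergodicity, so $\mathcal W_\zeta$ consists of bounded variables. The next lemma is proved in Appendix D. Its first part is a classical argument of Grothendieck [22].

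**Lemma 8.** a) If all nonzero elements of a subspace of $L^2(P)$ have the type of one bounded variable, then the subspace is finite-dimensional.

b) If $\zeta_1,\zeta_2$ are atoms of $m$ and $\zeta_2\notin\{\zeta_1,\bar\zeta_1\}$, then $\mathbb EY^4/(\mathbb EY^2)^2$ is not constant on the nonzero elements of $\mathcal W_{\zeta_1}\oplus\mathcal W_{\zeta_2}$.

Now assume ii), and suppose that $m+m'$ has an atom. We show that $c(\cdot)$ is constant. Let $\mathcal H$ be the real Hilbert space of Hermitian functions in $L^2(m+m')$. For $h\in\mathcal H$, define $Y_h$ and $Y_h'$ from the two processes, and put

$$
Q(h)=\int|h|^2dm,\qquad Q'(h)=\int|h|^2dm' .
$$

Real Laurent polynomials are dense in $\mathcal H$, and ii) holds for them by stationarity. Lemma 2 therefore gives

$$
Y_h\sim Y_h'\quad\text{and}\quad c(Y_h,Y_h')^2=\frac{Q(h)}{Q'(h)}\qquad\text{whenever }Q(h)Q'(h)>0. \tag{12}
$$

*Step 1: $Q$ and $Q'$ are positive definite on $\mathcal H$.* Otherwise, after exchanging the processes if necessary, there is $h$ with $Q(h)>0=Q'(h)$. For a non-null filter $a$ and small $\delta>0$, (12) gives

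$$
Y_{h+\delta a}\sim Y'_{h+\delta a}=\delta Y_a'\sim Y_a .
$$

Letting $\delta\to0$, we obtain $Y_a\sim Y_h$ from Lemma 2. By stationarity, density and Lemma 2, all the nonzero variables $Y_g$ and $Y'_g$ with $g\in\mathcal H$ then have the type of $Y_h$. One of them is bounded, because $m+m'$ has an atom.

By Lemma 8 a), the spaces $\{Y_g\}$ and $\{Y_g'\}$ are finite-dimensional, and hence so is $\mathcal H$. A dense subspace of $\mathcal H$ is then all of $\mathcal H$, so $h$ equals a real Laurent polynomial almost everywhere. Now ii) gives $Y_h\sim Y_h'=0$, a contradiction.

Thus (12) holds for every nonzero $h\in\mathcal H$, and $m$ and $m'$ have the same atoms.

*Step 2: the ratio $m(\{\zeta\})/m'(\{\zeta\})$ takes one value $c_0^2$ on all atoms.* Suppose that it differs at $\zeta_1$ and $\zeta_2$. These atoms are not conjugate, since both measures are invariant under conjugation. Consider the finite-dimensional space of those $h\in\mathcal H$ that are supported on $\{\zeta_1,\bar\zeta_1,\zeta_2,\bar\zeta_2\}$. On it, $M(h)=\mathbb EY_h^4$ and $M'(h)=\mathbb E(Y_h')^4$ are quartic forms, and (12) gives the polynomial identity

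$$
M\,(Q')^2=M'\,Q^2 .
$$

On this space $Q$ and $Q'$ are non-proportional positive definite quadratic forms in at least two variables. They are therefore irreducible and coprime over $\mathbb R$. Hence $Q^2$ divides $M$, and comparing degrees shows that $M/Q^2$ is constant. This contradicts Lemma 8 b).

*Step 3: the continuous part has the same ratio.* Let $h\in\mathcal H$ be nonzero and vanish on all atoms. Then $Z=Y_h$ and $Z'=Y_h'$ are diffuse. Let $e$ be the indicator of $\{\zeta,\bar\zeta\}$ for an atom $\zeta$, and put $V=Y_e$ and $V'=Y'_e$. Then $c_V=c_0$, and (8) follows from (12) applied to $e+gh$.

If $Q(h)\ne c_0^2Q'(h)$, Lemma 5 and Proposition 1 show that $V$ has the type of a nonzero symmetric stable variable. This is impossible, because $V$ is bounded.

Splitting any $h\in\mathcal H$ into its parts on and off the atoms, we conclude that $Q=c_0^2Q'$. So $c(\cdot)\equiv c_0$, and Lemma 4 a) gives $\bar{\mathbf X}\overset d=\pm c_0\bar{\mathbf X}'$. This completes the proof of Theorem 1. ∎

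## 9. Proof of Theorem 2

The listed processes have the stated property. This is immediate in cases i) and iii). In case ii), a filter changes only the amplitude and the phase. For the converse, put $Z=\bar X_1$ and suppose that every nonzero output has the type of $Z$.

*Case 1: $Z$ is diffuse.* Let $\phi(t)=\mathbb E\cos(tZ)$, and choose $u_0>0$ with $e^{-u_0}>P(Z=0)$. Fix an admissible sequence; by Lemma 5 this needs no moment assumption. Let $0<u\le u_0$. Apply Lemma 7 to two copies of the same system, with $V=0$ and $s=1$. Taking real parts, we obtain numbers $c_k\ge0$ such that

$$
\phi(c_kt)-e^{-u\Psi_k(t)}\longrightarrow0\quad\text{in }\mathcal L. \tag{13}
$$

The sequence $(c_k)$ is bounded. Otherwise, along a subsequence,

$$
\int_0^1\phi(c_kt)\,dt=\mathbb E\,\frac{\sin(c_kZ)}{c_kZ}\longrightarrow P(Z=0),
$$

where the quotient is read as $1$ at $Z=0$. This contradicts (13), because $\int_0^1e^{-u\Psi_k(t)}dt\ge e^{-u_0}$.

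Take $u=u_0/j$ for $j=1,2,\dots$. Pass to a diagonal subsequence along which the corresponding $c_k$ converge, say to $c^{(j)}$, for every $j$. By (13) and the last paragraph of Section 8.1,

$$
e^{-(u_0/j)\Psi_k(t)}\longrightarrow\phi(c^{(j)}t)\qquad\text{for every }t.
$$

At $t=1$ this gives $\phi(c^{(j)})=e^{-u_0/j}<1$, so $c^{(j)}>0$. It also gives

$$
\phi(c^{(j)}t)^j=\phi(c^{(1)}t)\qquad\text{for all }j\text{ and }t.
$$

Thus every convolution power of the nondegenerate symmetric law with characteristic function $\phi$ is a rescaling of that law. This is the defining property of a stable law, so $\phi(t)=e^{-\gamma|t|^\alpha}$ for some $\alpha\in(0,2]$ and $\gamma>0$ [17, Ch. 1]. All nonzero outputs have this type, and Lemma 4 b) gives i).

*Case 2: $Z$ is not diffuse.* Then $\mathbb EZ^2<\infty$, and the spectral measure $m$ has an atom $\zeta$. By Lemma 2, all nonzero $Y_h$ with $h$ Hermitian have the same type. This type is bounded, since it occurs in $\mathcal W_\zeta$. By Lemma 8 a), $m$ has finite support. By Lemma 8 b), the support is $\{\zeta,\bar\zeta\}$.

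If $\zeta=\pm1$, then $\bar X_{n+1}=\zeta\bar X_n$, and stationarity and ergodicity give iii). Otherwise write $\zeta=e^{i\xi}$. Then $\bar X_n=R\cos(n\xi+U)$, where $R>0$ is constant and the law of $U$ is invariant and ergodic under rotation by $\xi$. For every real $\beta$, the variable $\cos(U+\beta)$ is a nonzero filter output.

If $\xi/\pi$ were rational, $U$ would take finitely many values. Then $\cos(U+\beta)$ would have an atom at $0$ for some $\beta$ but not for all, contrary to the equality of types. Hence $\xi/\pi$ is irrational and $U$ is uniform, which is ii). ∎

## 10. Proof of Theorem 3

We use the ergodic decomposition theorem for AMS processes [16], in the form stated in [4, Sec. 9]. It says that for each $\bar\mu$-integrable function, the time averages along $\mu$-almost every $\mathbf x$ converge to its integral under $\nu_{\mathbf x}$. Apply it to countably many test functions and to $|x_1|^p$. For almost every $\mathbf x$, the empirical laws of the blocks of each length then converge weakly to those of $\nu_{\mathbf x}$, and

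$$
\frac1n\sum_{i\le n}|x_i|^p\longrightarrow\int|y_1|^p\,d\nu_{\mathbf x}(\mathbf y)<\infty .
$$

Fix such an $\mathbf x$ and any filter $a$. Weak convergence and convergence of the $p$-th moments make $|x_i|^p$ uniformly integrable with respect to the empirical laws. The same is true of $|(a*\mathbf x)_i|^p$, which is at most $C_a\sum_{j\le\deg a}|x_{i+j}|^p$.

Let $q_n$ be the empirical quantile function of the moduli of the first $n$ outputs. Let $q$ be the quantile function of $|\langle a,\cdot\rangle|$ under $\nu_{\mathbf x}$. Then $q_n\to q$ almost everywhere, and $q_n^p\to q^p$ in $L^1(0,1)$. This gives i). Together with

$$
\tilde\sigma_p\big(k,(a*\mathbf x)^n\big)^p=\frac{\int_0^{1-k/n}q_n^p}{\int_0^1q_n^p},
$$

it gives ii). The last assertion is Theorem 1 applied to the two ergodic components. ∎

## Appendix A. Proofs of Lemmas 1, 2 and 3

*Lemma 1.* If $Y$ is nonzero, then $f_p(Y,r)\to1$ as $r\to0$. So the zero curve corresponds exactly to the zero variable. For nonzero $Y$, differentiating the $p$-th power of (1) recovers $q_Y^p/\mathbb E|Y|^p$ almost everywhere, and hence the type. The converse is clear from (1). ∎

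*Lemma 2.* If $|Y|\overset d=\theta|Y|$ with $0<\theta<1$, iteration gives $Y=0$. This proves uniqueness. Put $c_k=c(Y_k,Y'_k)$, which is defined for large $k$. A subsequence with $c_k\to0$ would give $Y=0$, and one with $c_k\to\infty$ would give $Y'=0$. Every remaining limit point $c$ satisfies $|Y|\overset d=c|Y'|$, and uniqueness finishes the proof. ∎

*Lemma 3.* We may assume that the process is nonzero. The null filter then has degree $L\ge1$, and the blocks $W_n=(\bar X_n,\dots,\bar X_{n+L-1})$ satisfy $W_{n+1}=AW_n$ for a fixed matrix $A$. By stationarity, $A$ preserves the linear span $S$ of the support of $W_1$. Restrict $A$ to $S$.

If the powers of $A$ were unbounded, then along a subsequence $\|A^n\|\to\infty$ and $A^n/\|A^n\|\to B\ne0$. But $W_{n+1}/\|A^n\|\to0$ in probability along this subsequence, so $BW_1=0$ almost surely. This contradicts the definition of $S$. Hence almost every trajectory is bounded. By ergodicity, almost every trajectory exceeds in modulus each level $K$ with $P(|\bar X_1|>K)>0$. So $\bar X_1$ is bounded. ∎

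## Appendix B. Proof of Lemma 4

Let $\nu$ and $\check\nu$ be the laws of $\bar{\mathbf X}$ and $-\bar{\mathbf X}$, and put $\nu^s=(\nu+\check\nu)/2$. The characteristic functional of $\nu^s$ is $a\mapsto\mathbb E\cos\langle a,\bar{\mathbf X}\rangle$.

a) The hypothesis gives $\nu^s=(\nu')^s$. Distinct stationary ergodic laws are mutually singular, so $\nu=\nu'$ or $\nu=\check\nu'$.

b) Let $\tilde{\mathbf X}$ be an independent copy of $\bar{\mathbf X}$, and let $\varepsilon,\tilde\varepsilon$ be independent fair signs. By hypothesis, $2^{-1/\alpha}(\varepsilon\bar{\mathbf X}+\tilde\varepsilon\tilde{\mathbf X})$ has law $\nu^s$. Conditioning on the signs writes $\nu^s$ as the average of four stationary laws, one of which is the law $\rho$ of $2^{-1/\alpha}(\bar{\mathbf X}-\tilde{\mathbf X})$.

By uniqueness of the ergodic decomposition, $\rho$ is a mixture of $\nu$ and $\check\nu$. It is also symmetric, so $\rho=\nu^s$. With $\chi(a)=\mathbb Ee^{i\langle a,\bar{\mathbf X}\rangle}$, evaluating both characteristic functionals at $2^{1/\alpha}a$ gives

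$$
|\chi(a)|^2=e^{-2\gamma(a)}=(\operatorname{Re}\chi(a))^2 .
$$

Hence $\chi$ is real, and the claim follows. ∎

## Appendix C. Proof of Lemma 5

By (3), $\psi(t)>0$ for small $t\ne0$. Maximizers $\tau_k$ of $\psi$ on $[0,1/k]$ therefore form an admissible sequence.

Suppose that $\mathbb E|Z|^p<\infty$, and put $\beta=\min(p,2)/2$. Since $\psi(t)\le2|t|^{2\beta}\mathbb E|Z|^{2\beta}$, the ratio $\psi(t)/t^\beta$ tends to zero as $t\downarrow0$. Let $\tau_k$ now be a maximizer of this ratio on $(0,1/k]$. Then $\Psi_k(t)\le|t|^\beta$ for $|t|\le1$, so the sequence is admissible. Subadditivity gives

$$
\Big|\sqrt{\Psi_k(t)}-\sqrt{\Psi_k(t')}\Big|\le|t-t'|^{\beta/2}\qquad\text{for }|t-t'|\le1 .
$$

The Arzelà–Ascoli theorem provides a locally uniformly convergent subsequence. ∎

## Appendix D. Proof of Lemma 8

a) There is a constant $K$ with $\|Y\|_\infty=K\|Y\|_2$ on the subspace. Let $V_1,\dots,V_d$ be orthonormal in it. Almost surely, $|\sum_iw_iV_i|\le K\|w\|_2$ for all rational vectors $w$, and so $\sum_iV_i^2\le K^2$. Taking expectations gives $d\le K^2$.

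b) Let $E$ be the eigenfunction $Y_{\mathbf 1_{\{\zeta\}}}$, normalized so that $|E|=1$. If $\zeta=\pm1$, then $E$ is real and spans $\mathcal W_\zeta$. Otherwise $\mathbb E[E^2]=0$, and $\sqrt2\operatorname{Re}E$ and $\sqrt2\operatorname{Im}E$ form an orthonormal basis of $\mathcal W_\zeta$. The spaces $\mathcal W_{\zeta_1}$ and $\mathcal W_{\zeta_2}$ are orthogonal. So each of $\mathcal W_{\zeta_1}$ and $\mathcal W_{\zeta_1}\oplus\mathcal W_{\zeta_2}$ has an orthonormal basis $V_1,\dots,V_d$ with $\sum_iV_i^2=d$ almost surely, where $d$ is its dimension.

Suppose that the ratio in b) is a constant $K$. Applying this to $V_i$ and to $V_i\pm V_j$ gives $\mathbb EV_i^4=K$ and $\mathbb EV_i^2V_j^2=K/3$ for $i\ne j$. Hence

$$
d^2=\mathbb E\Big(\sum_iV_i^2\Big)^2=\frac{K\,d(d+2)}3,
$$

that is, $K=3d/(d+2)$. This cannot hold for two different values of $d$. ∎
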